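# A Self-Adaptive Halpern Subgradient Method with Optimal Complexity for Weak Minty Equilibrium Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems in a real Hilbert space whose bifunction is convex in the second variable and satisfies the Hausdorff–Lipschitz condition of Thang and Khoa with constant $L$. Pseudomonotonicity is replaced by the existence of one weak Minty solution with parameter $\rho<1/L$. We give a Halpern subgradient method that uses neither $L$ nor $\rho$. It needs only a number $b_0\ge 1/L$, such as the reciprocal of one nonzero difference quotient. If the anchor is updated by projecting onto the accumulated half-spaces, the iterates converge strongly to a solution without any weak continuity. With a fixed anchor they converge strongly when every solution is a weak Minty solution and the bifunction is weakly upper semicontinuous in its first variable. Let $D$ be the distance from the starting point to the weak Minty set. Both versions reach residual $\varepsilon\le LD$ within
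$$O\Big(\frac{L^2D^2}{(1-\rho L)\varepsilon^2}+\log(b_0L)\Big)$$
proximal steps. In infinite dimension and for small $\varepsilon/(LD)$, the first term is optimal up to an absolute constant among deterministic methods, including those that know $L$, $\rho$ and $D$.

*2020 Mathematics Subject Classification:* 65K10, 90C33, 90C60, 47J25.

*Key words and phrases:* Equilibrium problem, weak Minty solution, Halpern subgradient method, self-adaptive stepsize, strong convergence, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. Let $f:\mathcal H\times\mathcal H\to\mathbb R$ be convex in its second variable, with $f(x,x)=0$ on $C$. We study the equilibrium problem
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{1.1}$$
Its solution set is written $Sol(C,f)$, and $\partial_2f(x,y)$ is the subdifferential of $f(x,\cdot)$ at $y$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a mapping $F$.

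Building on the method of Shehu, Dong and Jiang [17] for variational inequalities, Thang and Khoa [19] proposed the following iteration of Halpern type [13]:
$$\begin{cases}y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\ d^k=x^k-y^k-\lambda_k(u^k-v^k),\\ z^k=x^k-\langle x^k-y^k,d^k\rangle\|d^k\|^{-2}d^k,\\ x^{k+1}=\alpha_kx^0+(1-\alpha_k)z^k.\end{cases}$$
Here $u^k\in\partial_2f(x^k,y^k)$ and $v^k\in\partial_2f(y^k,y^k)$ are suitable subgradients. Their main result [19, Theorem 3.6] gives strong convergence to the solution nearest to $x^0$. It assumes that a solution exists, that $f$ is pseudomonotone and jointly weakly continuous, and that
$$d_H\big(\partial_2f(x,y),\partial_2f(y,y)\big)\le L\|x-y\|\quad\forall x\in\mathcal H,\ y\in C, \tag{1.2}$$
where $d_H$ is the Hausdorff distance. The stepsizes require an upper bound for $L$, and no rate is given.

Two lines of work go beyond pseudomonotonicity. The first treats equilibrium problems that have a Minty (dual) solution. Here Dinh, Thanh, Tuyen and Chen [11] recently obtained strong convergence without joint weak continuity, using linesearches or adaptive stepsizes.

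The second treats Lipschitz inclusions under the *weak Minty condition* of Diakonikolas, Daskalakis and Jordan [10]. This condition has a parameter $\rho\ge0$, and the Minty case is $\rho=0$. Pethick et al. [15] reached $\rho L<1/2$, and Fan, Li and Chen [12] reached about $0.63$ without constraints. Alacaoglu, Kim and Wright [2] covered the range $\rho L<1$. With the best choice of stepsize, their Corollary 3.2 gives the complexity
$$\widetilde O\Big(\frac{L^2D^2}{(1-\rho L)^3\varepsilon^2}\Big).$$
Pethick, Mavrothalassitis and Cevher [16] removed the logarithmic factor in $\varepsilon$. The preprint [23] shows that an optimistic gradient method with suitable fixed stepsizes also covers $\rho L<1$ for unconstrained problems in finite dimension.

These methods for the range $\rho L<1$ must be tuned to the problem. In [2], for example, the stepsize has to lie in $(\rho,1/L)$. This interval can be arbitrarily narrow, and ordinary backtracking can jump over it. Adaptive stepsizes for weak Minty problems are studied in [1, 6, 15], but to our knowledge none of these rules covers the whole range.

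In this paper we keep (1.2) and strengthen [19, Theorem 3.6] as follows.

1. Pseudomonotonicity is replaced by the existence of one weak Minty solution with $\rho L<1$. With a moving anchor, weak continuity is also removed (Theorem 3.9).
2. The method uses neither $L$ nor $\rho$. It starts from any upper estimate $b_0$ of $1/L$ and finds its stepsizes by trisection.
3. It needs $O(L^2D^2/((1-\rho L)\varepsilon^2)+\log(b_0L))$ proximal steps to reach residual $\varepsilon\le LD$ (Theorem 3.10). This improves the bound of [2] by a factor $(1-\rho L)^{2}$, although the constants are unknown.
4. The leading term is optimal among deterministic methods in infinite dimension (Theorem 4.3). Thus not knowing $L$ and $\rho$ costs only an absolute factor and an additive logarithm.

Unlike the method of [19], ours has an inner loop, and all its proximal steps are counted in these bounds. The numerical constants are large, and we make no claim about practical performance.

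Several ingredients come from earlier work. The inner step is a variant of Tseng's method [20] that reuses the previous normal vector, as in [8]. Its analysis uses the idea of a decreasing residual from [7]. A proximal centre that moves after every step also appears in [22]. The moving anchor uses the shrinking projection idea of [18], whose ability to replace demiclosedness was observed in [4]. The lower bound uses zero-chains and a resisting oracle [9, 14], together with polynomial approximation on a spectral set, as in [3].

Section 2 collects definitions and known facts. Section 3 presents the method and proves its convergence and complexity. Section 4 proves the lower bound.

## 2. Preliminaries

We write $Pr_K$ for the metric projection onto a nonempty closed convex set $K$, and $N_C(y)$ for the normal cone of $C$ at $y$. Put
$$A(y)=\partial_2f(y,y)+N_C(y)\quad(y\in C),\qquad \operatorname{gph}A=\{(y,w):y\in C,\ w\in A(y)\}.$$
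The *residual* of $y\in C$ is $\operatorname{dist}(0,A(y))$.

**Definition 2.1.** The bifunction $f$ is *pseudomonotone on $C$* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

**Definition 2.2.** For $\rho\ge0$, the set of *weak Minty solutions* with parameter $\rho$ is
$$S_\rho=\{p\in\mathcal H:\ \langle w,y-p\rangle\ge-\rho\|w\|^2\ \ \forall (y,w)\in\operatorname{gph}A\}.$$

The set $S_\rho$ is closed and convex, and it increases with $\rho$. If $p\in C$ is a Minty solution, that is, $f(y,p)\le0$ for all $y\in C$, then the subgradient inequality gives $p\in S_0$. In particular, $Sol(C,f)\subset S_0$ when $f$ is pseudomonotone on $C$.

**Lemma 2.3.** (See [5].) *Let $g:\mathcal H\to\mathbb R$ be convex and subdifferentiable on $\mathcal H$. A point $y\in C$ minimizes $g$ on $C$ if and only if $0\in\partial g(y)+N_C(y)$. For each $z\in\mathcal H$, the function $g+\frac12\|\cdot-z\|^2$ has exactly one minimizer on $C$.*

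**Lemma 2.4.** ([21]) *Let $t_k\ge0$ satisfy $t_{k+1}\le(1-\alpha_k)t_k+\alpha_k\theta_k$, where $\alpha_k\in[0,1]$, $\sum_k\alpha_k=\infty$ and $\limsup_k\theta_k\le0$. Then $t_k\to0$.*

## 3. Self-adaptive Halpern subgradient method

### 3.1. Assumption

Throughout this section we assume the following.

$A_1$. $f(x,x)=0$ for $x\in C$, and $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for every $x\in\mathcal H$.

$A_2$. Condition (1.2) holds with some $L>0$.

$A_3$. $S_\rho\neq\emptyset$ for some $\rho\ge0$ with $\delta:=1-\rho L>0$.

By Lemma 2.3, $Sol(C,f)=\{y\in C:0\in A(y)\}$.

**Remark 3.1.** (a) The hypotheses of [19, Theorem 3.6] imply $A_1$–$A_3$ with $\rho=0$.

(b) Let $C=\mathcal H=\mathbb R^2$ and $f(x,y)=\langle Fx,y-x\rangle$, where $F$ is the rotation through the angle $\arccos(-\rho)$ and $0<\rho<1$. Then $A_1$–$A_3$ hold with $L=1$. The only solution is $0$, and it is not a Minty solution.

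### 3.2. Algorithm

The basic operation is the one used in [19]. Given $\lambda>0$ and $x,z\in\mathcal H$, compute
$$y=\operatorname{argmin}\{\lambda f(x,y')+\tfrac12\|y'-z\|^2:y'\in C\}.$$
Take $u\in\partial_2f(x,y)$ with $z-y-\lambda u\in N_C(y)$, which exists by Lemma 2.3. Let $v=Pr_{\partial_2f(y,y)}(u)$ and $w=(z-y)/\lambda+v-u$. We call this one *proximal step* and write $(y,w)=P_\lambda(x,z)$. By $A_2$,
$$(y,w)\in\operatorname{gph}A,\qquad \Big\|w-\frac{z-y}{\lambda}\Big\|\le L\|x-y\|. \tag{3.1}$$
Any other choice of $v\in\partial_2f(y,y)$ satisfying (3.1) is equally admissible.

The following procedure tries to separate a point $x$ from the set $S_a$, under the guess that $Lb\le1$.

**Procedure 3.2.** The input is $x\in\mathcal H$ and numbers $0\le a<b$. Put
$$\gamma=\frac{a+b}2,\qquad \eta=\frac{b-a}{2b},\qquad n=\Big\lceil\frac{1000}\eta\Big\rceil .$$

**P1.** Compute $(\hat y,\hat w)=P_{\gamma/3}(x,x)$ and $e=\|x-\hat y\|+\gamma\|\hat w\|$. If $\hat y=x$, report *solved* and stop.

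**P2.** Set $(y_{-n},w_{-n})=(\hat y,\hat w)$. For $j=-n,\dots,n-1$ compute
$$c_j=x-\frac\gamma n\sum_{i=1}^jw_i,\qquad (y_{j+1},w_{j+1})=P_{\gamma/3}\Big(\frac{y_j+c_j-\gamma w_j}2,\ \frac{2y_j+c_j}3\Big),$$
where the sum is empty for $j\le0$.

**P3.** For $1\le j\le n$ put
$$\mu_j=\frac{(n+1-j)^2}{1^2+\dots+n^2},\qquad \pi_j=\mu_j+\frac{250}n\sum_{i=j}^n\mu_i,$$
and let
$$\Delta=\sum_{j=1}^n\pi_j\big(\langle w_j,x-y_j\rangle-a\|w_j\|^2\big).$$
If $\Delta>0$ and $e\,\|\sum_{j=1}^n\pi_jw_j\|\le1000\Delta$, report *success* and return
$$d=\frac1\Delta\sum_{j=1}^n\pi_jw_j,\qquad s=\frac1\Delta\sum_{j=1}^n\pi_j\|w_j\|^2 .$$
Otherwise report *failure*.

**Algorithm 3.3.** Choose $x^0\in\mathcal H$ and $b_0\ge1/L$. Set $b:=b_0$ and $k:=0$. The current value of $b$ is kept from one iteration to the next.

**Step 1.** (Trisection) Set $a:=0$ and discard all stored pairs. Repeat the following operations.

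- If a pair $(d,s)$ is stored, copy it to $(d',s')$.
- Run Procedure 3.2 with input $(x^k,a',b')$, where $a'=(2a+b)/3$ and $b'=(a+2b)/3$.
- On *solved*, set $z^k=x^k$ and $N_k=1$, and go to Step 3. On *success*, set $a:=a'$ and store the returned pair as $(d,s)$. On *failure*, set $b:=b'$.

Leave the loop as soon as a pair $(d,s)$ is stored and $(b-a)s\le\frac12$.

**Step 2.** Put
$$N_k=\frac b{b-a},\qquad d^k=d+\frac{d'}{6(b-a)s'},\qquad z^k=x^k-\frac{d^k}{4\|d^k\|^2}.$$
The second term of $d^k$ is omitted if there is no pair $(d',s')$.

**Step 3.** With $T_k=N_0+\dots+N_k$, put
$$\alpha_k=\frac{N_k}{T_k\,(2+\sum_{j<k}\alpha_j)},\qquad x^{k+1}=\alpha_k\bar x^k+(1-\alpha_k)z^k .$$
The anchor $\bar x^k$ is given by one of two rules, the same for all $k$:

- *fixed anchor:* $\bar x^k=x^0$;
- *moving anchor:* $\bar x^k=Pr_{C_k}(x^0)$, where $C_k=\{p\in\mathcal H:\langle x^j-z^j,p-z^j\rangle\le0\ \ \forall j<k\}$.

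**Step 4.** Set $k:=k+1$ and return to Step 1.

**Remark 3.4.** (a) The number $b_0$ requires only a lower estimate of $L$. If $y\in C$ and some $u\in\partial_2f(x,y)$ lies outside $\partial_2f(y,y)$, then $b_0=\|x-y\|/\operatorname{dist}(u,\partial_2f(y,y))$ is admissible. Moreover, every $b_0>\rho$ is admissible after $L$ is replaced by $\max\{L,1/b_0\}$.

(b) The moving anchor requires a projection onto an intersection of at most $k$ half-spaces. This involves neither $f$ nor $C$ and is not counted as a proximal step.

(c) We have
$$0<\alpha_k\le\tfrac12,\qquad \sum_k\alpha_k=\infty,\qquad\alpha_k\to0. \tag{3.2}$$
Indeed, $N_k\ge1$, so $T_k\to\infty$. The series $\sum_kN_k/T_k$ diverges, because $\sum_{j=k+1}^lN_j/T_j\ge1-T_k/T_l$. If $\sum_k\alpha_k$ were finite, $\alpha_k$ would be at least a fixed positive multiple of $N_k/T_k$, a contradiction. Finally, $\alpha_k\le(2+\sum_{j<k}\alpha_j)^{-1}\to0$.

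### 3.3. Convergence analysis of algorithm

We measure the quality of a point $x\in\mathcal H$ by the $1$-Lipschitz function
$$R(x)=\inf\Big\{\|x-y\|+\frac{\|w\|}{2L}:(y,w)\in\operatorname{gph}A\Big\}.$$

**Lemma 3.5.**

(i) *For $(y,w),(y',w')\in\operatorname{gph}A$ we have $\langle w-w',y-y'\rangle\ge-L\|y-y'\|^2$.*

(ii) *Let $(\hat y,\hat w)=P_\lambda(x,x)$. Then $\hat y=x$ if and only if $x\in Sol(C,f)$, and in that case $\hat w=0$.*

(iii) *If $R(x)=0$, then $x\in Sol(C,f)$.*

*Proof.* (i) Write $w=v+\nu$ and $w'=v'+\nu'$, with subgradients $v,v'$ and normal vectors $\nu,\nu'$. Subdifferentials are closed and convex, so $A_2$ gives $u\in\partial_2f(y,y')$ with $\|u-v'\|\le L\|y-y'\|$. Both $\langle v-u,y-y'\rangle$ and $\langle\nu-\nu',y-y'\rangle$ are nonnegative, and (i) follows.

(ii) If $\hat y=x$, then $\hat w=0$ by (3.1), so $0\in A(x)$. Conversely, a solution $x$ minimizes both $f(x,\cdot)$ and $\|\cdot-x\|^2$ on $C$.

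(iii) Take $(y_i,w_i)\in\operatorname{gph}A$ with $y_i\to x$ and $w_i\to0$, and let $(\hat y,\hat w)=P_{1/(3L)}(x,x)$. Passing to the limit in (i) gives $\langle\hat w,x-\hat y\rangle\le L\|x-\hat y\|^2$. On the other hand, (3.1) gives $\langle\hat w,x-\hat y\rangle\ge2L\|x-\hat y\|^2$. Hence $\hat y=x$, and (ii) applies. □

The next lemma is the main estimate. It does not use $A_3$, so a failure of the procedure gives information about $L$ alone.

**Lemma 3.6.** *If $x\notin Sol(C,f)$ and $Lb\le1$, then Procedure 3.2 with input $(x,a,b)$ reports success.*

*Proof.* Replace $(f,L,a,b)$ by $(\gamma f,\gamma L,a/\gamma,b/\gamma)$. This leaves $y_j$, $c_j$ and $e$ unchanged, and it multiplies $w_j$ and $\Delta$ by $\gamma$. So we may assume $\gamma=1$. Then
$$L\le\frac1b=1-\eta,\qquad a=\frac{1-2\eta}{1-\eta}\le1-\eta,\qquad \tau:=\frac1n\le\frac\eta{1000},\qquad\eta\le\frac12 .$$
Put
$$r_j=y_j+w_j-c_j,\qquad m_j=x-c_j,\qquad \zeta_j=c_j-y_j,$$
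$$\varphi_j=\langle w_j,x-y_j\rangle-(1-\eta)\|w_j\|^2 .$$
Let $\xi=x-\hat y\ne0$ and $q=r_{-n}=\hat w-\xi$. By (3.1), $\|\hat w-3\xi\|\le\|\xi\|$. Hence
$$\langle q,\xi\rangle\ge\|\xi\|^2,\qquad\|q-\xi\|\le2\|\xi\|,\qquad\|q\|\le3\|\xi\|,\qquad e\le5\|\xi\|. \tag{3.3}$$

*Part 1: one inner step.* Fix $j$ and write
$$w=w_{j+1},\qquad t=2(y_j-y_{j+1}),\qquad \tilde r=y_{j+1}+w-c_j,$$
$$h=\tilde r-t,\qquad\sigma=\|t\|+\|r_j-t\| .$$
The first argument of $P_{1/3}$ in P2 equals $y_j-r_j/2$, so (3.1) gives $\|h\|\le\frac12\|r_j-t\|$. In particular, $\|t\|$, $\|r_j\|$ and $\|\tilde r\|$ are at most $\sigma$. Lemma 3.5(i) gives $2\langle r_j-\tilde r,t\rangle\ge\eta\|t\|^2$. Therefore
$$\begin{aligned}\|r_j\|^2-\|\tilde r\|^2&=\|r_j-t\|^2-\|h\|^2+2\langle r_j-\tilde r,t\rangle\\&\ge\|h\|^2+\tfrac12\|r_j-t\|^2+\eta\|t\|^2\ \ge\ \|h\|^2+\tfrac\eta2\sigma^2 .\end{aligned} \tag{3.4}$$
For $j<0$ we have $r_{j+1}=\tilde r$. Thus
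$$\|r_0\|^2\le(1-\eta/2)^n\|q\|^2\le9\exp(-500)\|\xi\|^2. \tag{3.5}$$

*Part 2: an energy inequality.* Let $0\le j<n$. Then
$$m_{j+1}=m_j+\tau w,\qquad r_{j+1}=\tilde r+\tau w,\qquad\zeta_{j+1}=(w-\tilde r)-\tau w .$$
We also have $w-\tilde r=\zeta_j+t/2$ and $\varphi_{j+1}=\eta\|w\|^2+\langle w,m_j-\tilde r\rangle$. Expanding the squares and using (3.4), we obtain
$$\begin{aligned}\|m_{j+1}\|^2-\|m_j\|^2&=2\tau\varphi_{j+1}-2\tau\eta\|w\|^2+2\tau\langle w,\tilde r\rangle+\tau^2\|w\|^2,\\ \|r_{j+1}\|^2-\|r_j\|^2&\le-\|h\|^2-\tfrac\eta2\sigma^2+2\tau\langle w,\tilde r\rangle+\tau^2\|w\|^2,\\ \|\zeta_{j+1}\|^2-\|\zeta_j\|^2&\ge\langle w-\tilde r,t\rangle-\tfrac14\|t\|^2-2\tau\langle w-\tilde r,w\rangle\\&\ge\langle w,t\rangle-\tfrac54\sigma^2-3\tau\|w\|^2-\tau\sigma^2 .\end{aligned}$$
Set $E_j=\|m_j\|^2+\|r_j\|^2-4\tau\|\zeta_j\|^2$. In $E_{j+1}-E_j$, the inner products combine to $4\tau\langle w,h\rangle\le\|h\|^2+4\tau^2\|w\|^2$. Hence
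$$E_{j+1}-E_j\le2\tau\varphi_{j+1}+(18\tau^2-2\tau\eta)\|w\|^2+\big(5\tau+4\tau^2-\tfrac\eta2\big)\sigma^2\le2\tau\varphi_{j+1}.$$
Let $\Phi_j=\tau\sum_{i=1}^j\varphi_i$. We sum the last inequality and use $E_0\le\|r_0\|^2$ and $\zeta_j=w_j-r_j$. For $1\le j\le n$ this gives
$$\|m_j\|^2+\tfrac12\|r_j\|^2\le Q_j:=\|r_0\|^2+2\Phi_j+8\tau\|w_j\|^2. \tag{3.6}$$

*Part 3: comparison with $(\hat y,\hat w)$.* For $1\le j\le n$, let $\beta_j=y_j+w_j-x=r_j-m_j$. By (3.6) and the Cauchy–Schwarz inequality, $\|\beta_j\|^2\le3Q_j$. Lemma 3.5(i), applied to $(y_j,w_j)$ and $(\hat y,\hat w)$, gives
$$\langle\beta_j-q,\ \beta_j-w_j+\xi\rangle\ge0 .$$
Together with (3.3), this yields
$$\begin{aligned}-\langle w_j,\beta_j\rangle&\ge\|\xi\|^2-\|\beta_j\|^2-2\|\beta_j\|\|\xi\|-\langle w_j,q\rangle\\&\ge\tfrac12\|\xi\|^2-3\|\beta_j\|^2-\langle w_j,q\rangle .\end{aligned}$$
Since $\varphi_j=\eta\|w_j\|^2-\langle w_j,\beta_j\rangle$, we get
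$$\varphi_j\ge\eta\|w_j\|^2+\tfrac12\|\xi\|^2-9Q_j-\langle w_j,q\rangle. \tag{3.7}$$

*Part 4: averaging.* All sums now run over $1\le j\le n$. Put
$$Q=\sum\mu_jQ_j,\qquad\Omega=\sum\mu_j\|w_j\|^2,\qquad\bar w=\sum\mu_jw_j .$$
Let $\mu_{n+1}=0$ and $B=1^2+\dots+n^2\ge n^3/3$. Then $0\le\mu_j-\mu_{j+1}\le2\sqrt{\mu_j/B}$. Since $w_j=n(m_j-m_{j-1})$ and $m_0=0$, summation by parts and the Cauchy–Schwarz inequality give
$$\|\bar w\|^2=n^2\Big\|\sum(\mu_j-\mu_{j+1})m_j\Big\|^2\le\frac{4n^3}B\sum\mu_j\|m_j\|^2\le12Q .$$
Thus $\langle\bar w,q\rangle\le3\|\bar w\|\|\xi\|\le\frac14\|\xi\|^2+108Q$. Averaging (3.7), we find
$$\sum\mu_j\varphi_j\ge\eta\Omega+\tfrac14\|\xi\|^2-117Q .$$
The definition of $Q_j$ gives $250\sum\mu_j\Phi_j=125(Q-\|r_0\|^2-8\tau\Omega)$. Using $a\le1-\eta$ and (3.5), we conclude that
$$\begin{aligned}\Delta&\ge\sum\pi_j\varphi_j=\sum\mu_j\varphi_j+250\sum\mu_j\Phi_j\\&\ge(\eta-1000\tau)\Omega+\tfrac14\|\xi\|^2-125\|r_0\|^2+8Q\ \ge\ \tfrac18\|\xi\|^2+8Q .\end{aligned}$$
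So $\Delta>0$ and $\Delta\ge2\|\xi\|\sqrt Q$. Finally,
$$\Big\|\sum\pi_jw_j\Big\|=\Big\|\bar w+250\sum\mu_jm_j\Big\|\le254\sqrt Q .$$
Since $e\le5\|\xi\|$, we obtain $e\|\sum\pi_jw_j\|\le635\Delta$, and the test in P3 is passed. □

Whenever Procedure 3.2 succeeds, whether or not $Lb\le1$, Definition 2.2 and P3 show that its output satisfies
$$\langle d,x-p\rangle\ge1+(a-\rho)s\quad\forall p\in S_\rho,\qquad\|d\|\le\frac{1000}e. \tag{3.8}$$
One consequence is
$$S_\rho\subset Sol(C,f). \tag{3.9}$$
Indeed, if some $p\in S_\rho$ were not a solution, the run with input $(p,\rho,1/L)$ would succeed by Lemma 3.6, and (3.8) would read $0\ge1$.

We call a failed run in Step 1 *preliminary* if the variable $a$ of Step 1 is still $0$ when the run is made.

**Lemma 3.7.** *Let $p\in S_\rho$. In Algorithm 3.3 the following assertions hold.*

(i) *We always have $b\ge1/L$. Every run at $x^k$ has $e\ge\|x^k-\hat y\|+\|\hat w\|/(2L)\ge R(x^k)$.*

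(ii) *The preliminary runs of all iterations together use at most $8001\log_{3/2}(b_0L)$ proximal steps.*

(iii) *After any run at whose end a pair is stored, the non-preliminary runs of the current iteration have used at most $10^5\,b/(b-a)$ proximal steps.*

(iv) *If a pair is stored and $(b-a)s>\frac12$, then*
$$\frac{b}{b-a}\le\frac1\delta\max\Big\{1,\ \frac{2000\|x^k-p\|}e\Big\},$$
*where $e$ belongs to the run that produced the pair.*

(v) *The loop in Step 1 is finite.*

*Proof.* (i) The value of $b$ changes only after a failure, and then $Lb'>1$ by Lemma 3.6. Hence every run has $\gamma=(a'+b')/2=(a+b)/2\ge1/(2L)$.

(ii) A preliminary run has $\eta=1/4$, so it uses $8001$ steps. It multiplies $b$ by $2/3$. Now apply (i).

(iii) Write $g=b-a$. Each successful or failed run multiplies $g$ by $2/3$. A run started with values $(a,b)$ has $\eta\ge g/(6b)$, so it uses $2n+1\le12003\,b/g$ steps. Let $b^*$ be the value of $b$ at the first success of the iteration. From then on $b^*/3\le a<b\le b^*$. In terms of the current $g$, the total cost is therefore at most
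$$12003\,\frac{b^*}g\sum_{l\ge1}\Big(\frac23\Big)^l\le72018\,\frac bg .$$

(iv) By (i), $\rho=(1-\delta)/L\le(1-\delta)b$, that is,
$$b-\rho\ge\delta b. \tag{3.10}$$
The stored pair satisfies (3.8) with the current value of $a$. If $\delta b\ge g$, then
$$\|d\|\,\|x^k-p\|\ge1+(\delta b-g)s\ge1+\frac{\delta b-g}{2g}\ge\frac{\delta b}{2g},$$
and the bound on $\|d\|$ in (3.8) gives the claim. If $\delta b<g$, the claim is immediate.

(v) If $x^k$ is a solution, the first run reports *solved*. Otherwise $R(x^k)>0$ by Lemma 3.5(iii). In an infinite loop a pair would eventually be stored, by (ii). Then (i) and (iv) would keep $b/g$ bounded. This is impossible, since $b\ge1/L$ and $g\to0$. □

The next lemma shows that an expensive iteration makes proportionally more progress, even though the algorithm does not know $\delta$.

**Lemma 3.8.** *Step 2 is well defined. Let $e_k$ be the least value of $e$ among the runs of iteration $k$. Then, for every $p\in S_\rho$,*

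(i) $\|z^k-p\|^2\le\|x^k-p\|^2-(1+\delta N_k)\|z^k-x^k\|^2$;

(ii) $R(x^k)\le e_k\le6000\|z^k-x^k\|$.

*Proof.* If $x^k$ is a solution, then $z^k=x^k$ and $e_k=R(x^k)=0$. Otherwise, let $a$, $b$ and $g=b-a$ be the values at the end of Step 1. By (3.8), (3.10) and the stopping rule,
$$\langle d,x^k-p\rangle\ge1+(b-\rho-g)s\ge\tfrac12 .$$

Suppose that $(d',s')$ exists. This pair was stored before the last run, when the gap was $3g/2$, and the loop did not stop then. Hence $3gs'>1$, and the coefficient of $d'$ in $d^k$ is less than $1/2$. The value of $a$ at that time was at least $b-3g/2$. So (3.8) and (3.10) give
$$\frac{\langle d',x^k-p\rangle}{6gs'}\ge\frac{b-\rho-3g/2}{6g}\ge\frac{\delta N_k}6-\frac14 .$$
Adding the two estimates, we obtain
$$\langle d^k,x^k-p\rangle\ge\frac14+\frac{\delta N_k}6. \tag{3.11}$$
If $(d',s')$ does not exist, the last run was the first success. Then $N_k=3/2$, and (3.11) follows from the first estimate alone.

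In particular, $d^k\ne0$ and $\|z^k-x^k\|=1/(4\|d^k\|)$. Expanding the square gives
$$\|z^k-p\|^2=\|x^k-p\|^2-\big(8\langle d^k,x^k-p\rangle-1\big)\|z^k-x^k\|^2,$$
so (3.11) proves (i). By (3.8), $\|d^k\|\le1500/e_k$. Together with Lemma 3.7(i), this proves (ii). □

Lemma 3.8(i) implies $\langle x^k-z^k,p-z^k\rangle\le0$ for $p\in S_\rho$. Thus $S_\rho\subset C_k$ for all $k$, and the moving anchor is well defined. From now on let
$$p=Pr_{S_\rho}(x^0),\qquad D=\|x^0-p\| .$$
Projections are nonexpansive, so $\|\bar x^k-p\|\le D$ under either anchor rule. By induction,
$$\|z^k-p\|\le\|x^k-p\|\le D\quad\forall k. \tag{3.12}$$

**Theorem 3.9.** *Assume $A_1$–$A_3$, and let $\{x^k\}$ be generated by Algorithm 3.3 with $b_0\ge1/L$.*

(i) *With the moving anchor, $\{x^k\}$ converges strongly to a point of $Sol(C,f)$. If $Sol(C,f)=S_\rho$, this point is $Pr_{Sol(C,f)}(x^0)$.*

(ii) *Suppose that $Sol(C,f)=S_\rho$ and that $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$. Then, with the fixed anchor, $\{x^k\}$ converges strongly to $Pr_{Sol(C,f)}(x^0)$.*

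*Proof.* (i) The sets $C_k$ decrease and contain $p$. Hence $\|\bar x^k-x^0\|$ is nondecreasing and at most $D$, and for $l\ge k$,
$$\|\bar x^l-\bar x^k\|^2\le\|\bar x^l-x^0\|^2-\|\bar x^k-x^0\|^2 .$$
So $\{\bar x^k\}$ converges strongly to some $\bar x\in\bigcap_kC_k$ with $\|\bar x-x^0\|\le D$. Since $\bar x\in C_{k+1}$,
$$\|z^k-\bar x\|^2+\|z^k-x^k\|^2\le\|x^k-\bar x\|^2. \tag{3.13}$$
Consequently,
$$\|x^{k+1}-\bar x\|\le(1-\alpha_k)\|x^k-\bar x\|+\alpha_k\|\bar x^k-\bar x\| .$$
Lemma 2.4 and (3.2) give $x^k\to\bar x$. By (3.13) and Lemma 3.8(ii), $R(x^k)\to0$. Thus $R(\bar x)=0$, and $\bar x$ is a solution by Lemma 3.5(iii). If $Sol(C,f)=S_\rho$, then $\|\bar x-x^0\|\le D$ forces $\bar x=p$.

(ii) We have the identity
$$\|x^{k+1}-p\|^2=\alpha_kD^2+(1-\alpha_k)\|z^k-p\|^2-\alpha_k(1-\alpha_k)\|x^0-z^k\|^2 .$$
By Lemma 3.8(i) and $\alpha_k\le\frac12$, it follows that $\|x^{k+1}-p\|^2\le(1-\alpha_k)\|x^k-p\|^2+\alpha_k\theta_k$, where
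$$\theta_k=D^2-(1-\alpha_k)\|x^0-z^k\|^2-\frac{\|z^k-x^k\|^2}{2\alpha_k}.$$
By Lemma 2.4, it suffices to show that $\limsup_k\theta_k\le0$.

Suppose instead that $\theta_{k_i}\ge\theta>0$ along a subsequence. By (3.12), we may assume that $z^{k_i}\rightharpoonup z$. Positivity of $\theta_{k_i}$ gives $\|z^{k_i}-x^{k_i}\|^2\le2\alpha_{k_i}D^2\to0$, so $R(x^{k_i})\to0$. Hence there are $(y^i,w^i)\in\operatorname{gph}A$ with $y^i\rightharpoonup z$ and $w^i\to0$. In particular, $z\in C$. For each $y\in C$,
$$f(y^i,y)\ge\langle w^i,y-y^i\rangle\to0,$$
so $f(z,y)\ge0$. Therefore $z\in Sol(C,f)=S_\rho$, and
$$\liminf_i\|x^0-z^{k_i}\|\ge\|x^0-z\|\ge D .$$
This contradicts $\theta_{k_i}\ge\theta>0$. □

**Theorem 3.10.** *There is an absolute constant $K_1$ with the following property. Assume $A_1$–$A_3$ and $b_0\ge1/L$. Let $D=\operatorname{dist}(x^0,S_\rho)$ and $0<\varepsilon\le LD$. With either anchor rule, Algorithm 3.3 computes a pair $(\hat y,\hat w)\in\operatorname{gph}A$ with $\|\hat w\|\le\varepsilon$ within*
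$$K_1\Big(\frac{L^2D^2}{(1-\rho L)\varepsilon^2}+\log(b_0L)\Big)$$
*proximal steps.*

*Proof.* Let $G_k=D^2-\|x^k-p\|^2$, which lies in $[0,D^2]$ by (3.12). Convexity of $\|\cdot\|^2$ and Lemma 3.8(i) give
$$G_{k+1}\ge(1-\alpha_k)\big(G_k+\delta N_k\|z^k-x^k\|^2\big).$$
With $T_{-1}=0$, we have $1-\alpha_k\ge\max\{\frac12,T_{k-1}/T_k\}$. Hence
$$T_kG_{k+1}\ge T_{k-1}G_k+\tfrac\delta2T_kN_k\|z^k-x^k\|^2 .$$
Summing, and using $\sum_{j\le k}T_jN_j\ge T_k^2/2$, we obtain
$$\min_{j\le k}\|z^j-x^j\|^2\le\frac{4D^2}{\delta T_k}. \tag{3.14}$$

By Lemma 3.7(i), a run with $\|\hat w\|>\varepsilon$ has $e>\varepsilon/(2L)$. If all runs of iterations $0,\dots,k$ are of this kind, then Lemma 3.8(ii) and (3.14) give
$$T_k\le\frac{4\cdot12000^2L^2D^2}{\delta\varepsilon^2}. \tag{3.15}$$
Since $T_k\to\infty$, there is a first run with $\|\hat w\|\le\varepsilon$. Suppose it occurs in iteration $l$. We count the proximal steps made before this run.

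- The preliminary runs use at most $8001\log_{3/2}(b_0L)$ steps, by Lemma 3.7(ii).
- The other runs of iterations $0,\dots,l-1$ use at most $10^5T_{l-1}$ steps, by Lemma 3.7(iii). The number $T_{l-1}$ satisfies (3.15).
- The earlier non-preliminary runs of iteration $l$, if there are any, did not end the loop. By Lemma 3.7(iii), (iv) and (3.12), they use at most $10^5\cdot4000\,LD/(\delta\varepsilon)$ steps.

One further step produces $(\hat y,\hat w)$. Since $LD/\varepsilon\ge1$ and $\delta\le1$, the total has the stated form. □

In the pseudomonotone setting of [19], no information about $L$ is needed.

**Corollary 3.11.** *Assume $A_1$ and $A_2$. Let $f$ be pseudomonotone on $C$ and $Sol(C,f)\neq\emptyset$. For every $b_0>0$, Algorithm 3.3 with the moving anchor converges strongly to $Pr_{Sol(C,f)}(x^0)$. The same holds with the fixed anchor if each $f(\cdot,y)$, $y\in C$, is sequentially weakly upper semicontinuous on $C$. Theorem 3.10 holds with $\rho=0$ and with $\max\{L,1/b_0\}$ in place of $L$.*

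*Proof.* Section 2 and (3.9) give $Sol(C,f)=S_0$. Apply Theorems 3.9 and 3.10 with $\rho=0$ and the constant $\max\{L,1/b_0\}$. □

## 4. Optimality of the complexity bound

In this section $C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$. Then $A=F$, and $A_2$ says that $F$ is $L$-Lipschitz. One proximal step amounts to two evaluations of $F$.

A *deterministic method* evaluates $F$ at successive points and then returns a point. Each of these points may depend in any way on the previous values of $F$ and on $x^0,L,\rho,D,\varepsilon$.

Fix $\delta\in(0,1]$. Let $m=\lceil1/\delta\rceil$ if $\delta\le1/6$, and $m=1$ otherwise. In both cases $m\ge1/(6\delta)$. Put
$$M=\exp(7),\qquad\kappa=\frac1{24M}.$$
We construct a chain of blocks, each of which takes $m$ evaluations to cross. The first lemma provides the linear part of a block.

**Lemma 4.1.** *There exist a finite-dimensional real Euclidean space $X$, an invertible linear map $\Lambda$ on $X$, a seminorm $[\,\cdot\,]$ on $X$, and vectors $u,v\in X$ such that, for all $y\in X$:*

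(i) $\|\Lambda y\|^2=\|y\|^2-\frac13[y]^2$ *and* $(1-\delta)\|\Lambda y\|^2-\langle\Lambda y,y\rangle\ge\frac16[y]^2$;

(ii) *each of* $|\langle u,y\rangle|$, $|\langle u,\Lambda y\rangle|$, $|\langle v,y\rangle|$ *is at most* $\sqrt M\,[y]$, *and* $\|u\|^2\le\frac94M$;

(iii) *for $0\le j\le m-2$, the number $\langle v,\Lambda^ju\rangle$ equals $1$ if $j=0$ and $0$ otherwise.*

*Proof.* If $\delta>1/6$, take $X=\{0\}$; condition (iii) is then empty. Let $\delta\le1/6$, and consider the arc
$$\Gamma=\{\lambda\in\mathbb C:\ |\lambda-\tfrac14|=\tfrac34,\ \ |1-\lambda|^2\ge6\delta\}.$$
For $\lambda\in\Gamma$ and $\omega=|1-\lambda|$, direct computation gives
$$\omega\le\tfrac32,\qquad\operatorname{Re}\lambda=1-\tfrac23\omega^2,\qquad|\lambda|^2=1-\tfrac13\omega^2,$$
and hence
$$(1-\delta)|\lambda|^2-\operatorname{Re}\lambda\ge\tfrac13\omega^2-\delta\ge\tfrac16\omega^2. \tag{4.1}$$

We first prove an inequality of Bernstein–Walsh type. Let $r=1-3\delta\in[\frac12,1)$ and
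$$\Psi(z)=\frac14-\frac34\cdot\frac{z(1+rz)}{z+r}.$$
For $|z|=1$, the last fraction equals $(1+rz)/(1+r\bar z)$, which has modulus $1$. Moreover,
$$|1-\Psi(z)|^2=\frac94\cdot\frac{(1+r\operatorname{Re}z)^2}{|1+rz|^2}\ge\frac94(1-r^2)\ge6\delta,$$
because $(1+r\operatorname{Re}z)^2-(1-r^2)|1+rz|^2=r^2(r+\operatorname{Re}z)^2$. So $\Psi$ maps the unit circle into $\Gamma$.

Since $\Psi(-1)=-\frac12$ and $\Psi(-1/r)=\frac14$, the function $\Psi$ vanishes at a point of $(-1/r,-1)$. If $P$ is a polynomial of degree at most $m$, then $z^{-m}P(\Psi(z))$ is holomorphic for $|z|>r$ and bounded at infinity. The maximum principle and the bound $1/r\le1+6\delta$ give
$$|P(0)|\le r^{-m}\max_\Gamma|P|\le M\max_\Gamma|P| .$$
Taking $P(\lambda)=(1-\lambda)^2Q(\lambda)$, we obtain
$$|Q(0)|\le M\max_{\lambda\in\Gamma}|1-\lambda|^2|Q(\lambda)|\qquad(\deg Q\le m-2). \tag{4.2}$$

On the space of these polynomials $Q$, consider the functionals $Q\mapsto\chi|1-\lambda|^2Q(\lambda)$ with $\lambda\in\Gamma$, $\chi\in\mathbb C$ and $|\chi|\le M$. They form a compact subset of a finite-dimensional space, so their convex hull is compact. By (4.2) and the separation theorem, this hull contains the functional $Q\mapsto Q(0)$. Thus there are $\lambda_1,\dots,\lambda_N\in\Gamma$ and $\chi_1,\dots,\chi_N\in\mathbb C$ such that, with $\omega_l=|1-\lambda_l|$,
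$$\sum_l|\chi_l|\le M,\qquad Q(0)=\sum_l\chi_l\omega_l^2Q(\lambda_l)\quad(\deg Q\le m-2). \tag{4.3}$$

Let $X=\mathbb C^N$, with the real inner product $\langle v,y\rangle=\operatorname{Re}\sum_l\bar v_ly_l$. Put
$$\Lambda=\operatorname{diag}(\lambda_l),\qquad[y]^2=\sum_l\omega_l^2|y_l|^2,\qquad u_l=\omega_l|\chi_l|^{1/2},$$
and choose $v_l$ with $|v_l|=u_l$ and $\bar v_lu_l=\chi_l\omega_l^2$. The map $\Lambda$ is invertible because $|\lambda_l|\ge\frac12$. Assertion (i) follows from the formula for $|\lambda|^2$ and (4.1). Assertion (ii) follows from the Cauchy–Schwarz inequality and $\omega_l\le\frac32$. Assertion (iii) is (4.3) with $Q(\lambda)=\lambda^j$. □

**Lemma 4.2.** *For every integer $n\ge1$ there exist a finite-dimensional Euclidean space $V$, subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_{nm}=V$, and a map $G:V\to V$ such that:*

(i) *$G$ is $1$-Lipschitz;*

(ii) *$G$ has a unique zero $z^*$, with $\|z^*\|=\sqrt n$, and $\langle G(z),z-z^*\rangle\ge-(1-\delta)\|G(z)\|^2$ for all $z\in V$;*

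(iii) *if $l<nm$ and $z\in V_l$, then $G(z)\in V_{l+1}$ and $\|G(z)\|\ge\kappa/2$.*

*Proof.* Let $Z=\mathbb R\times X$ and $V=Z^n$. For $z=((t_i,y_i))_{i=1}^n$, put $s_0=1$ and
$$s_i=t_i-\langle v,y_i\rangle,\qquad h_i=\max\{s_i-1,\,-|s_{i-1}|\},$$
$$G(z)_i=(\kappa h_i,\ \kappa h_iu-\Lambda y_i)\qquad(1\le i\le n).$$
We write $[y]^2=\sum_i[y_i]^2$.

(i) Let a dot denote the difference of the values at two points of $V$. Since $|\dot h_i|\le\max\{|\dot s_i|,|\dot s_{i-1}|\}$,
$$\|\dot h\|^2\le2\|\dot s\|^2\le4\|\dot t\|^2+4M[\dot y]^2 .$$
By Lemma 4.1,
$$\begin{aligned}\|\dot G\|^2&\le\|\dot y\|^2-\tfrac13[\dot y]^2+2\kappa\sqrt M\,\|\dot h\|[\dot y]+\kappa^2\big(1+\tfrac94M\big)\|\dot h\|^2\\&\le\|\dot y\|^2-\tfrac16[\dot y]^2+10\kappa^2M\|\dot h\|^2 .\end{aligned}$$
Since $40\kappa^2M^2<\frac16$, the last expression is at most $\|\dot y\|^2+\|\dot t\|^2$.

(ii) We have $G(z)=0$ exactly when $h=0$ and $y=0$. By induction on $i$, $h=0$ exactly when all $s_i$ equal $1$. So the unique zero is $z^*=((1,0))_{i=1}^n$.

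The number $h_i$ always lies between $0$ and $s_i-1$, so $h_i(s_i-1)\ge h_i^2$. Using $t_i-1=s_i-1+\langle v,y_i\rangle$ and Lemma 4.1, we get
$$\langle G(z),z-z^*\rangle+(1-\delta)\|G(z)\|^2\ge\kappa\|h\|^2+\tfrac16[y]^2-4\kappa\sqrt M\,\|h\|[y].$$
The right side is nonnegative because $\kappa M=1/24$.

(iii) Define $U(t,y)=(0,-\Lambda y)$ on $Z$, and let $Z_j=\operatorname{span}\{U^i(1,u):0\le i<j\}$, with $Z_0=\{0\}$. By Lemma 4.1(iii), the functional $t-\langle v,y\rangle$ vanishes on $Z_j$ for $j<m$. For $1\le i\le n$ and $0\le j<m$, put
$$V_{(i-1)m+j}=Z^{i-1}\times Z_j\times\{0\}^{n-i}.$$
If $z$ lies in this subspace, then $s_i=\dots=s_n=0$. Hence all blocks of $G(z)$ after the $i$th vanish. The $i$th block is $Uz_i+\kappa h_i(1,u)\in Z_{j+1}$. So $G(z)$ lies in the next subspace.

Since $s_n=0$, there is a first index $i'\ge1$ with $s_{i'}\le\frac12$. For this index $h_{i'}\le-\frac12$, and so $\|G(z)\|\ge\kappa/2$. □

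**Theorem 4.3.** *There is an absolute constant $K_2>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, $x^0\in\mathcal H$, $L,D>0$, $0\le\rho<1/L$ and $0<\varepsilon\le K_2LD$. Consider a deterministic method that makes fewer than*
$$K_2\,\frac{L^2D^2}{(1-\rho L)\varepsilon^2}$$
*evaluations. Then there is an $L$-Lipschitz map $F:\mathcal H\to\mathcal H$ such that:*

(i) *$f(x,y)=\langle F(x),y-x\rangle$ satisfies $A_1$–$A_3$ and is jointly sequentially weakly continuous;*

(ii) *$Sol(\mathcal H,f)=S_\rho$ and $\operatorname{dist}(x^0,S_\rho)=D$;*

(iii) *the point $x$ returned by the method has $\|F(x)\|>\varepsilon$.*

*Proof.* Translate so that $x^0=0$. Put
$$\delta=1-\rho L,\qquad K_2=\frac{\kappa^2}{192},\qquad n=\Big\lfloor\frac{\kappa^2L^2D^2}{16\varepsilon^2}\Big\rfloor\ge1,\qquad\sigma=\frac D{\sqrt n}.$$
Then $nm\ge K_2L^2D^2/(\delta\varepsilon^2)$. Take $G$ from Lemma 4.2. For a linear isometry $J:V\to\mathcal H$, define
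$$F(x)=L\sigma\,J\,G(J^*x/\sigma).$$
This map is $L$-Lipschitz. Since $V$ is finite-dimensional, $F$ takes weakly convergent sequences to strongly convergent ones. Its zero set is $\sigma Jz^*+\ker J^*$, which lies at distance $D$ from $0$. By Lemma 4.2(ii) and (3.9), this set equals $S_\rho$. So (i) and (ii) hold for every $J$.

We now choose $J$ against the method. Denote its evaluation points by $x_0,\dots,x_{k-1}$ and its output by $x_k$, where $k<nm$. Suppose that $J$ has been defined on $V_l$ when the method produces $x_l$. Extend $J$ isometrically to $V_{l+1}$ so that $J(V_{l+1}\cap V_l^\perp)$ is orthogonal to $x_0,\dots,x_l$. This is possible because $\mathcal H$ is infinite-dimensional. After the output, extend $J$ to all of $V$, keeping the new directions orthogonal to $x_0,\dots,x_k$.

The final isometry satisfies $J^*x_l=(J|_{V_l})^*x_l\in V_l$ for each $l\le k$. By Lemma 4.2(iii), $F(x_l)$ depends only on $J|_{V_{l+1}}$. Hence each value can be supplied when it is requested, and all these values agree with the final map $F$. Finally,
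$$\|F(x_k)\|\ge\frac{L\sigma\kappa}2=\frac{\kappa LD}{2\sqrt n}\ge2\varepsilon .\qquad\square$$

**Remark 4.4.** (a) Theorems 3.10 and 4.3 show that, in infinite dimension and for $\varepsilon\le K_2LD$, the deterministic complexity of the class $A_1$–$A_3$ is
$$\Theta\Big(\frac{L^2D^2}{(1-\rho L)\varepsilon^2}\Big).$$
Algorithm 3.3 attains it, up to the additive term $O(\log(b_0L))$, without using $L$, $\rho$, $D$ or $\varepsilon$. We do not claim optimality on the smaller class of pseudomonotone problems.

(b) The restriction $\rho L<1$ cannot be dropped from Theorem 3.10. The sets $S_\rho$ increase with $\rho$, so letting $\rho\uparrow1/L$ in Theorem 4.3 shows that, when $\rho L\ge1$ and $\varepsilon\le K_2LD$, no deterministic method has a bound depending only on $L,\rho,D,\varepsilon$.
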